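# Online Learning in Linear MDPs with Unknown Dynamics and Exponentially Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic linear Markov decision processes with unknown transitions, rewards chosen by an oblivious adversary, and bandit feedback. The $K$ actions may be too many to enumerate, so the learner accesses them only by asking which one maximizes a linear function of the features at the current state. We give an algorithm that makes at most two such queries per step and uses no simulator. With $d$ features and $T$ episodes of length $H$, its expected regret is $O\big(H^{5/2}\sqrt{dT\min\{d,\log K\}\log T}\big)$ plus a term independent of $T$ and $K$. The leading term is optimal in $d$, $K$ and $T$ up to logarithmic factors in $d$ and $T$. The additive term is polynomial in $d$, $H$ and the inverse of a reachability parameter.

## 1 Introduction

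This paper concerns a learner that interacts with a Markov decision process (MDP) for $T$ episodes of $H$ steps each. Every episode has its own reward function, which the learner observes only along its trajectory. The goal is to keep the regret against the best fixed policy small. Rewards and transitions are linear in $d$ known features, which makes it possible to learn even when there are very many states and actions.

Neu and Olkhovskaya [17] introduced this problem with bandit feedback. They state a regret bound of order $\sqrt{dHT\,D(\mu^*\|\mu_0)}$, where the relative entropy $D(\mu^*\|\mu_0)$ is at most $H^2\log K$ with $K$ actions. They also point out two limitations of their method: it requires the transition function, and its updates involve a normalizing constant that is hard to compute. The second limitation is serious for large action sets, where sampling can be much harder than optimization. For example, a maximum-mean cycle of a directed graph can be found in polynomial time, while sampling a uniformly random cycle is intractable unless $\mathrm{NP}=\mathrm{RP}$ [7].

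Our main contribution is to remove both limitations while keeping the rate $\sqrt{dT\log K}$. Our algorithm, Gauss-Q, acts greedily with respect to a randomly perturbed linear action-value function. Its running time does not depend on the number of states or actions, apart from the cost of finding greedy actions. We assume that every feature direction can be reached by some policy, which is weaker than the eigenvalue assumption of [17]. The associated constant does not enter the leading term of the regret.

Unknown dynamics have received much attention since [17]. Luo, Wei and Lee [14] obtained sublinear regret using policy optimization with bonuses. Liu, Wei and Zimmert [13] proved a bound of $\widetilde O(\sqrt{d^7H^7T})$ for an inefficient algorithm and a bound of order $T^{3/4}$ for an efficient one. Polynomial-time algorithms with regret of order $\sqrt T$ were recently given by Liu, Wei and Zhou [12], Kulkarni et al. [9] and Levy et al. [10]. These results settle the dependence on $T$ and need no reachability assumption. To our knowledge, none of them attains the factor $\sqrt{d\log K}$ with access to greedy actions alone.

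The comparison is already informative for $H=1$. For linear contextual bandits with an unknown context distribution, van Erven et al. [21] obtain $\widetilde O(\sqrt{d^3T\log K})$ without enumerating the actions. Our leading term is smaller by a factor of $d$. With a single state, exponential weights achieve $\sqrt{dT\log K}$ by maintaining a weight for every action [2], and Maiti et al. [15] achieve this rate efficiently for paths in acyclic graphs. Perturbation methods for linear bandits are studied by Lévy et al. [11] and Wei [22].

Our analysis rests on a simple observation. Suppose that the covariance of a Gaussian perturbation is the accumulated covariance of the estimation errors, in the spirit of AdaGrad [3]. Then the cost of an update is at most a product of two factors. The first is of order $\sqrt{\log K}$ under *every* state distribution, and the squares of the second sum to a log-determinant. This uniformity lets us use the method inside policy optimization, where the state distribution keeps changing.

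We borrow the Gaussian smoothing analysis of Abernethy et al. [1] and the bonus principle of [14]. Collecting data from a frozen policy while following a changing one is an idea of Schneider and Zimmert [18]. Our estimator combines blockwise least squares, which also appears in [10], with Matrix Geometric Resampling [16].

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preccurlyeq$ for the semidefinite order. The letter $g$ denotes a standard Gaussian vector in $\mathbb R^d$. The symbols $c$ and $O(\cdot)$ involve only absolute constants.

## 2 Preliminaries

The state space is finite but arbitrarily large, and is divided into layers $\mathcal X_1,\dots,\mathcal X_H$. There are $K\ge2$ actions. Each episode starts from a state $X_1$ drawn from a fixed unknown distribution. At step $h$ of episode $t$, the learner sees $X_h$, chooses $A_h$ and receives $r_{t,h}(X_h,A_h)\in[0,1]$. If $h<H$, it then moves to $X_{h+1}\sim P(\cdot|X_h,A_h)$. The reward functions are fixed before the interaction begins.

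Let $v^\pi(r)$ be the expected total reward of policy $\pi$ under the reward function $r$. The expected regret is
$$\mathfrak R_T=\max_\pi\sum_{t=1}^Tv^\pi(r_t)-\mathbb E\sum_{t=1}^T\sum_{h=1}^Hr_{t,h}(X_{t,h},A_{t,h}).$$

**Assumption 1 (Linear MDP [8]).** There is a feature map with $\varphi(x,a)\in\mathbb R^d$ and $\|\varphi(x,a)\|\le1$ such that, for all $x\in\mathcal X_h$,
$$P(x'|x,a)=\langle m_h(x'),\varphi(x,a)\rangle,\qquad r_{t,h}(x,a)=\langle\theta_{t,h},\varphi(x,a)\rangle .$$
Both $m_h$ and $\theta_{t,h}$ are unknown.

**Assumption 2 (Reachability).** The learner knows a number $\lambda>0$ such that $\max_\pi\mathbb E_\pi\langle\varphi(X_h,A_h),z\rangle^2\ge\lambda$ for every $h$ and every unit vector $z$.

Conditions of this kind are used in reward-free exploration [23]. The maximizing policy may depend on $h$ and $z$, and is not given to the learner. In [17], the same inequality is required of the uniform policy.

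At its current state $x$, the learner may submit $y\in\mathbb R^d$ to a *greedy oracle*. The oracle returns an action $a(x,y)\in\arg\max_a\langle\varphi(x,a),y\rangle$ together with its feature vector.

For a positive definite matrix $\Omega$, define the potential
$$\Psi(x;L,\Omega)=\mathbb E\max_a\langle\varphi(x,a),L+\Omega^{1/2}g\rangle .$$
It is smooth and convex in $L$. Writing $\phi=\varphi(x,a(x,L+\Omega^{1/2}g))$ and taking gradients in $L$, we have the standard identities
$$\nabla\Psi=\mathbb E\phi,\qquad\nabla^2\Psi=\mathbb E[\phi g^\top]\Omega^{-1/2},\qquad\frac{d}{d\epsilon}\Psi(x;L,\Omega+\epsilon\Gamma)\Big|_{\epsilon=0}=\tfrac12\operatorname{tr}(\Gamma\nabla^2\Psi).\tag{1}$$
The last two follow by differentiating the Gaussian density. In particular, $0\preccurlyeq\nabla^2\Psi\preccurlyeq I$ whenever $\Omega\succcurlyeq I$.

## 3 Algorithm and main results

The algorithm first computes a few exploratory policies, which it will use only rarely.

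**Proposition 1.** *Let $\lambda_0=\lambda/(2k_0)$, where $k_0=\lceil c\,d\log(2d/\lambda)\rceil$ for a sufficiently large $c$. Using $\mathrm{poly}(d,H,1/\lambda)\log T$ episodes, the learner can compute mixtures of policies $\pi^0_1,\dots,\pi^0_H$ such that, with probability at least $1-1/T$,*
$$\Sigma^0_h:=\mathbb E_{\pi^0_h}\big[\varphi(X_h,A_h)\varphi(X_h,A_h)^\top\big]\succcurlyeq\lambda_0I\quad\text{for all }h.$$

The parameters of the main phase are
$$u=T^{1/28},\quad n=\lceil u^8\rceil,\quad\kappa=u^{-15},\quad\zeta=u^{18},\quad M=\Big\lceil\frac{6\log T}{\lambda_0}\Big\rceil,\quad R=2H.$$
We assume that $T\ge3$ and that, for a sufficiently large absolute constant $c_0$,
$$u\ge c_0\,(dH\log T/\lambda_0)^4.\tag{2}$$
Otherwise $T\le\mathrm{poly}(d,H,1/\lambda)$, and the learner may act arbitrarily.

### 3.1 The policy update rule

The main phase consists of *blocks* of $n$ *rounds*, and each round consists of $2H$ consecutive episodes. Each layer keeps its own copy of the variables below. We omit the layer index when it is clear.

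A layer enters a block with a vector $L$ and a covariance matrix $\Omega$, initially $0$ and $TI$. In round $i$ it obtains a feature vector $\phi_i$. It then computes an estimate $S_i$ of the sum of its action-value parameters over rounds $1,\dots,i$, with $S_0=0$. Define
$$\Lambda=n(\kappa I+\zeta\Omega^{-1}),\qquad B_i=\Big(\Lambda+\sum_{j\le i}\phi_j\phi_j^\top\Big)^{-1},\qquad\Gamma_i=R^2\,i\,B_{i-1}.$$
The matrix $\Gamma_i$ measures the estimation noise per round. At the end of the block, the layer updates
$$L\leftarrow L+S_n,\qquad\Omega\leftarrow\Omega+\sum_{i=1}^n\Gamma_i.\tag{3}$$

Actions have the form $A_h=a(X_h,Y_h)$ for a random vector $Y_h$. We use two laws for this vector: the *frozen law* $p_h=\mathcal N(L,\Omega)$ and, in round $i$, the *current law* $p'_h=\mathcal N(L+S_{i-1},\Omega)$. We identify laws with densities and write $p_{1:h}$ and $p'_{1:h}$ for their products over the first $h$ layers.

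A step that follows the current law draws $Y_h=L+S_{i-1}+\Omega^{1/2}g$ with a fresh $g$. It uses the same $g$ to compute the bonus
$$b_h=\operatorname{clip}_{[-1,1]}\Big(36\,\big\langle\varphi(X_h,A_h),\Gamma_i\Omega^{-1/2}g\big\rangle\Big).$$

### 3.2 The action-value estimator

In every round, layer $h$ is assigned two episodes. Both follow the current laws after step $h$. The *return* of such an episode $t$ is
$$G=\sum_{k\ge h}r_{t,k}(X_k,A_k)+\sum_{k>h}b_k,\qquad|G|\le R.$$

One of the two episodes is a *survey*. It follows the frozen laws in steps $1,\dots,h$. Its feature vector at step $h$ is $\phi_i$, and its return is $G_i$.

The other episode normally compensates for the use of the frozen laws, by drawing $(Y_1,\dots,Y_h)$ from the density proportional to $(2p'_{1:h}-p_{1:h})_+$. In that case its observations are discarded. At most once per block it is instead a *probe*, which follows $\pi_h^0$ in steps $1,\dots,h$. To schedule the probe, the layer draws $U$ uniformly from $[0,1]$ at the start of the block and probes in round $i$ if
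$$\sum_{j<i}\gamma_j<U\le\sum_{j\le i}\gamma_j,\qquad\text{where }\gamma_j=\kappa+\frac{M^2}{n}\|\Lambda B_{j-1}\Lambda\|.\tag{4}$$

Each probe consumes $M$ previously collected feature vectors $\xi_1,\dots,\xi_M$, observed at step $h$ of independent episodes of $\pi_h^0$. These give the Matrix Geometric Resampling estimate
$$\widehat\Sigma^+=\sum_{k=0}^{M-1}\prod_{l=1}^k(I-\xi_l\xi_l^\top).$$
If a probe occurred in a round $j\le i$, with feature vector $\phi'$ and return $G'$, put $\widetilde W_i=\widehat\Sigma^+\phi'G'/\gamma_j$. Otherwise put $\widetilde W_i=0$. Our estimator is
$$S_i=B_i\Big(i\sum_{j\le i}\phi_jG_j+\Lambda\widetilde W_i\Big).\tag{5}$$
This is ridge regression that shrinks toward the noisy but almost unbiased vector $\widetilde W_i$. Shrinking toward zero would introduce a bias in directions that the surveys miss.

> **Algorithm 1: Gauss-Q**
>
> **Initialization:** Compute the policies of Proposition 1. For each $h$, run $\pi_h^0$ for $M\lceil\sqrt T/(HM)\rceil$ episodes and store the features of step $h$.
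>
> **For each block:** each layer draws its own $U$. **For** $i=1,\dots,n$:
> - Split the next $2H$ episodes uniformly at random into pairs labelled $1,\dots,H$.
> - In each pair, choose the survey by an independent fair coin. The other episode is a probe if (4) holds, and compensates otherwise.
> - Play these episodes, and then compute $B_i$ and $S_i$ in every layer.
>
> After round $n$, apply (3) in every layer.
>
> Act arbitrarily if the stored features run out, or once less than a full block remains.

### 3.3 The regret bound

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $\ell=\min\{d,2\log K\}$. Against any oblivious adversary, the expected regret of Gauss-Q satisfies*
$$\mathfrak R_T\le c\,H^{5/2}\sqrt{d\,\ell\,T\log T}+\mathrm{poly}(d,H,1/\lambda).$$

The algorithm does not need to know $K$. For a lower bound, Maiti et al. [15] show that linear bandits on acyclic graphs with at most $d$ edges and $K$ paths have minimax regret $\Omega(\sqrt{dT\log K/\log d})$. After adding a constant feature, these problems are instances of our setting with $H=1$. By the Kiefer–Wolfowitz theorem, they satisfy Assumption 2 with $\lambda=1/(d+1)$ in suitable coordinates on the span of the features. The leading term is thus optimal in $d$, $K$ and $T$ up to a factor $O(\sqrt{\log d\log T})$.

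### 3.4 Implementation

To sample from the compensating density, draw from $p'_{1:h}$ and accept with probability $(1-p_{1:h}/(2p'_{1:h}))_+$. This takes at most two trials in expectation and no oracle calls. The main phase therefore needs $O(d^3+Hd^2)$ expected arithmetic operations per episode, amortized over the run. An ordinary step makes one oracle call. The exploratory policies, and the procedure that computes them, make at most two per step.

## 4 Analysis

We state the main lemmas and then combine them into a proof of Theorem 1. Their proofs are in Appendix A. We condition on a successful outcome of Proposition 1. For now, we also suppose that each probe receives fresh vectors $\xi_l$ from an unlimited supply.

We index the rounds of the whole main phase by $s$, and the rounds within a block by $i$. Let $\pi_s$ be the policy that follows the current laws of round $s$ at every step. Let $\beta_{s,h}(x)$ be the mean of its bonus at $x\in\mathcal X_h$. For a linear reward function $r$, consider the recursion
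$$V_{H+1}=0,\qquad Q_h=r_h+PV_{h+1},\qquad V_h(x)=\mathbb E_{a\sim\pi_s(\cdot|x)}Q_h(x,a)+\beta_{s,h}(x).$$
By Assumption 1, $Q_h$ is linear in the features. It is bounded by $R$ and depends affinely on $r$.

Write $Q_{s,h}$ and $V_{s,h}$ for the solution when $r$ is the average $\bar r_s$ of the $2H$ reward functions of round $s$. Write $w_{s,h}$ for the parameter vector of $Q_h$ when $r$ is the average over the pair labelled $h$. Since the pairs are uniformly random,
$$\mathbb E\big[\langle\varphi(x,a),w_{s,h}\rangle\,\big|\,\text{history before round }s\big]=Q_{s,h}(x,a).\tag{6}$$
Within a fixed layer and block, we abbreviate
$$W_i=\sum_{j\le i}w_j,\qquad\Gamma=\sum_{i=1}^n\Gamma_i,\qquad D(x)=\nabla^2\Psi(x;L,\Omega).$$
Finally, set $\rho^2=4d+40\log T$ and $\delta=1/(6H\rho^2)$.

The number of actions enters the proof only through the following well-known consequence of Gaussian concentration, a form of the level-one inequality [19].

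**Lemma 1.** *If $A$ is a function of $g$ with at most $K$ values, then $\mathbb E\|\mathbb E[g|A]\|^2\le\ell$.*

The next two lemmas show that the policy changes little within a block and that probes are rare.

**Lemma 2.** *The following hold surely, in every layer and block. Sums over $s$ extend over the whole main phase.*

- *(a) $w_iw_i^\top\preccurlyeq\Gamma_i$, $\ \Gamma\preccurlyeq\delta\Omega$, and $36\rho\|\Gamma_i\Omega^{-1/2}\|\le1$.*
- *(b) $\|\Omega^{-1/2}W_i\|\le\delta$ and $\|\Omega^{-1/2}S_i\|\le\delta$.*
- *(c) $TI\preccurlyeq\Omega\preccurlyeq T^2I$ and $\sum_s\operatorname{tr}(\Omega_s^{-1}\Gamma_s)\le2d\log T$.*
- *(d) $\sum_{i\le n}\gamma_i\le1$ and $\sum_s\gamma_s\le\sqrt T/(4HM)$.*

**Lemma 3.** *In every layer and block:*

- *(a) If $\|\Omega^{-1/2}(L'-L)\|\le\delta$ and $\Omega\preccurlyeq\Omega'\preccurlyeq(1+\delta)\Omega$, then $D'=\nabla^2\Psi(x;L',\Omega')$ satisfies $D'\preccurlyeq2D(x)+T^{-10}I$ and $D(x)\preccurlyeq2D'+T^{-10}I$.*
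- *(b) Both $\int(p'_{1:h}-2p_{1:h})_+$ and $\int(p_{1:h}-2p'_{1:h})_+$ are at most $HT^{-10}$.*
- *(c) $18\operatorname{tr}(\Gamma_iD(x))-O(T^{-2})\le\beta_i(x)\le72\operatorname{tr}(\Gamma_iD(x))+O(T^{-2})$.*

To study the estimator, fix a layer $h$ and a block. Let $\mathbb E'$ denote expectation conditional on the history before the block, the labelled pairs of the block, and all randomness belonging to the layers after $h$ during the block.

**Lemma 4.** *Under this conditioning, $w_1,\dots,w_n$ are fixed and $\phi_1,\dots,\phi_n$ are i.i.d. Moreover, $S_i=W_i+Z_i+e_i$, where*
$$\|e_i\|\le T^{-4},\qquad\mathbb E'Z_i=0,\qquad\mathbb E'[Z_iZ_i^\top]\preccurlyeq8R^2ni\,\mathbb E'B_i.$$

Together, these facts show that the bonus covers the cost of learning at every state, whether or not the state is visited.

**Lemma 5.** *For every $h$, every $x\in\mathcal X_h$ and every action $a$,*
$$\mathbb E\sum_sQ_{s,h}(x,a)\le\mathbb E\sum_sV_{s,h}(x)+2\sqrt{T\ell}.$$

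The last lemma controls the bonuses that the learner actually collects. Let $J=\mathbb E[\varphi(X_h,A_h)g^\top]$ under the frozen laws, where $g$ is the Gaussian vector of step $h$. By (1), the mean of $D(X_h)$ under these laws is $J\Omega^{-1/2}$.

**Lemma 6.** *In every layer and block, $\mathbb E'\sum_{i=1}^n\|\Gamma_i^{1/2}J\|_F^2\le9R^2n\ell$.*

**Proof of Theorem 1.** Let $\bar V_h=\mathbb E\sum_sV_{s,h}$. Lemma 5 says that
$$\sum_s\bar r_{s,h}(x,a)+P\bar V_{h+1}(x,a)\le\bar V_h(x)+2\sqrt{T\ell}.$$
Average this inequality over the trajectory of an arbitrary policy $\pi$ and sum over $h$. Unrolling the recursion for $V_{s,1}$ then gives
$$\sum_sv^\pi(\bar r_s)-\mathbb E\sum_sv^{\pi_s}(\bar r_s)\le2H\sqrt{T\ell}+\sum_h\mathbb E\sum_s\mathbb E_{\pi_s}\beta_{s,h}(X_h).\tag{7}$$

Fix $h$. By Lemma 3(b,c) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\mathbb E_{\pi_s}\beta_{s,h}(X_h)&\le144\operatorname{tr}(\Gamma_sJ_s\Omega_s^{-1/2})+O(T^{-2})\\&\le144\,\|\Gamma_s^{1/2}J_s\|_F\sqrt{\operatorname{tr}(\Omega_s^{-1}\Gamma_s)}+O(T^{-2}).\end{aligned}$$
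There are at most $T/(2H)$ rounds. Applying Cauchy–Schwarz again, with Lemmas 6 and 2(c), we obtain
$$\mathbb E\sum_s\mathbb E_{\pi_s}\beta_{s,h}(X_h)\le144\sqrt{9R^2\ell\,\frac T{2H}\cdot2d\log T}+O(T^{-1})=O\big(\sqrt{Hd\ell T\log T}\big).$$
Multiplying (7) by $2H$ shows that following $\pi_s$ throughout round $s$ would give regret $O(H^{5/2}\sqrt{d\ell T\log T})$.

We now compare this with the actual play. By Lemma 3(b), the equal mixture of $p_{1:h}$ and the compensating law is within $HT^{-10}$ of $p'_{1:h}$ in total variation. The survey is chosen by a fair coin, so apart from probes, each episode follows $\pi_s$ up to this error. By Lemma 2(d), the probes add at most $H\sqrt T$ to the expected regret.

Next we remove the unlimited supply. Fix a layer and a block, let $\chi$ indicate that a probe occurs, and let $q=\sum_{i\le n}\gamma_i$. Given the past and the layer's survey features in the block, $\chi$ is Bernoulli with mean $q$. Hence $e^{\chi-(e-1)q}$ has conditional mean at most one. Taking the product over blocks and using Lemma 2(d), the layer makes more than $\sqrt T/(HM)$ probes with probability at most $e^{-\sqrt T/(2HM)}\le T^{-2}$. The stored features are independent of everything that precedes their use. The real and idealized runs can therefore be coupled to agree with probability at least $1-HT^{-2}$.

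Finally, storing features takes at most $2\sqrt T$ episodes, and fewer than $2Hn\le\sqrt T$ episodes are left over at the end. Proposition 1, including its failure event, contributes $\mathrm{poly}(d,H,1/\lambda)\log T\le\mathrm{poly}(d,H,1/\lambda)+O(\sqrt T)$. Adding these terms proves the theorem. ∎

## 5 Discussion

The rate $\sqrt{dT\log K}$ requires neither knowledge of the dynamics nor the ability to sample from exponential weights. Greedy actions suffice, provided that the perturbation grows with the estimation noise. Entropy still governs the regret, but it appears only in the analysis, through Lemma 1.

The result has several limitations. Our leading term exceeds the worst case of the bound stated in [17] by a factor $H\sqrt{\log T}$, and we do not expect the exponent of $H$ to be optimal. The additive polynomial has a very large degree, as (2) shows, so the guarantee is of theoretical interest. We bound only the expected regret, and Lemma 4 relies on the adversary being oblivious.

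The main open question is whether Assumption 2 can be removed without increasing the leading term. Our probes supply information about directions that the surveys miss. They become too expensive when every policy reaches those directions only rarely.

## A Omitted proofs

### A.1 The proof of Proposition 1

Suppose that $\pi^0_1,\dots,\pi^0_{h-1}$ have been found. Given a unit vector $z$, let $f_h(x)=\max_a\langle\varphi(x,a),z\rangle^2$, which can be evaluated by querying $z$ and $-z$. We approximately maximize $\mathbb E_\pi f_h(X_h)$ by fitted Q-iteration [4].

For $j=h-1,\dots,1$, run fresh episodes of $\pi_j^0$ and regress $f_{j+1}(X_{j+1})$ on $\varphi(X_j,A_j)$ by least squares. Call the result $y_j$, and set
$$f_j(x)=\operatorname{clip}_{[0,1]}\max_a\langle\varphi(x,a),y_j\rangle.$$
By Assumption 1, $Pf_{j+1}=\langle\varphi,y_j^*\rangle$ for some $y_j^*$. Let $\epsilon=\lambda/(8H)$. With $\mathrm{poly}(d,H,1/\lambda)\log T$ episodes, Hoeffding's inequality applied entrywise gives two bounds with high probability. The empirical second-moment matrix is at least $\lambda_0I/2$, and the empirical mean of $\varphi\cdot(f_{j+1}-\langle\varphi,y_j^*\rangle)$ has norm at most $\epsilon\lambda_0/2$. Hence $\|y_j-y_j^*\|\le\epsilon$.

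Consider the policy that is greedy for $y_j$ at each step $j<h$ and attains $f_h$ at step $h$. By backward induction, $f_j$ is within $(h-j)\epsilon$ of both the optimal value function and the value function of this policy. The policy therefore satisfies $\mathbb E\langle\varphi(X_h,A_h),z\rangle^2\ge\lambda-2H\epsilon=3\lambda/4$.

Now start with $C=0$. While the smallest eigenvalue of $C$ is below $\lambda$, apply this procedure to a corresponding unit eigenvector $z$. Estimate the resulting policy's second-moment matrix by an empirical average $\widehat\Sigma$ with operator-norm error at most $\lambda/(4k_0)$, and add $\widehat\Sigma$ to $C$. Each iteration multiplies $\det(\lambda I+C)$ by at least
$$1+\operatorname{tr}\big((\lambda I+C)^{-1}\widehat\Sigma\big)\ge1+\frac{z^\top\widehat\Sigma z}{2\lambda}\ge\frac54.$$
After $k$ iterations we thus have $(5/4)^k\le(1+k/\lambda)^d$, which is false for $k=k_0$. So the loop ends within $k_0$ iterations if all estimates are accurate, and we stop it there in any case.

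At termination, the true second-moment matrices sum to at least $3\lambda I/4$. The uniform mixture of the policies is therefore a valid choice of $\pi_h^0$. A union bound over the at most $H^2k_0$ estimation steps completes the proof. ∎

### A.2 The proof of Lemma 1

Let $q_a=\mathbb P(A=a)>0$ and $\psi_a=\mathbb E[g|A=a]$. By Jensen's inequality,
$$e^{\|\psi_a\|^2}\le\mathbb E\big[e^{\langle\psi_a,g\rangle}\,\big|\,A=a\big]\le e^{\|\psi_a\|^2/2}/q_a.$$
Hence $\sum_aq_a\|\psi_a\|^2\le2\sum_aq_a\log(1/q_a)\le2\log K$. Jensen's inequality also bounds this sum by $\mathbb E\|g\|^2=d$. ∎

### A.3 The proof of Lemma 2

Since $\Omega$ only increases, $\Omega\succcurlyeq TI$. The definitions and (2) give
$$B_i\preccurlyeq\frac I{n\kappa},\qquad B_i\preccurlyeq\frac\Omega{n\zeta},\qquad\|\Lambda\|\le n\Big(\kappa+\frac\zeta T\Big)\le\frac4{u^2}\le\lambda_0.\tag{8}$$

**(a)** Since $|\langle\varphi,w_i\rangle|\le R$ on the whole layer, we have $\lambda_0\|w_i\|^2\le w_i^\top\Sigma_h^0w_i\le R^2$. Therefore $w_i^\top B_{i-1}^{-1}w_i\le R^2+(i-1)R^2$, which is equivalent to $w_iw_i^\top\preccurlyeq\Gamma_i$.

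By (8), $\Gamma_i\preccurlyeq R^2\Omega/\zeta$, so $\Gamma\preccurlyeq2R^2u^{-10}\Omega\preccurlyeq\delta\Omega$. Also,
$$\|\Gamma_i\Omega^{-1/2}\|\le R^2n\|B_{i-1}^{1/2}\|\,\|B_{i-1}^{1/2}\Omega^{-1/2}\|\le\frac{R^2}{\sqrt{\kappa\zeta}}=\frac{R^2}{u^{3/2}}\le\frac1{36\rho}.$$

**(b)** The bounds just proved give $\|\Omega^{-1/2}w_i\|\le R/\sqrt\zeta$, and so $\|\Omega^{-1/2}W_i\|\le nR/\sqrt\zeta\le2R/u$.

Since $\sum_{j\le i}\phi_j\phi_j^\top\preccurlyeq B_i^{-1}$, we have $\|B_i^{1/2}\sum_{j\le i}\phi_jG_j\|\le R\sqrt n$. If a probe occurred in round $j\le i$, then $\|\widetilde W_i\|\le MR/\gamma_j$, because $\|\widehat\Sigma^+\|\le M$. Moreover, $B_i\preccurlyeq B_{j-1}$ implies
$$\|B_i^{1/2}\Lambda\|^2=\|\Lambda B_i\Lambda\|\le n\gamma_j/M^2\qquad(j\le i).\tag{9}$$
Substituting in (5) and using $\gamma_j\ge\kappa$ gives
$$\|\Omega^{-1/2}S_i\|\le\frac{Rn^{3/2}+R\sqrt{n/\kappa}}{\sqrt{n\zeta}}\le\frac{3R}u\le\delta.$$

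**(c)** Each round adds at most $R^2I/\kappa$ to $\Omega$, so $\Omega\preccurlyeq T(1+R^2/\kappa)I\preccurlyeq T^2I$, also after the last block. The inequality $y\le2\log(1+y)$ on $[0,1]$ gives
$$\operatorname{tr}(\Omega^{-1}\Gamma)\le2\log\frac{\det(\Omega+\Gamma)}{\det\Omega}.$$
Summing over the blocks proves the claim.

**(d)** Since $\Lambda B_i\Lambda\preccurlyeq\Lambda$, we have $\sum_{i\le n}\gamma_i\le n\kappa+M^2\|\Lambda\|\le1$.

Let $\tau_i=\operatorname{tr}(\Omega^{-1}\Gamma_i)$. The definition of $\Lambda$ and (8) give
$$\|B_{i-1}^{1/2}\Lambda\|\le\sqrt{n\kappa}+n\zeta\sqrt{\tau_i/(iT)}.$$
Combining this with $\|\Lambda B_{i-1}\Lambda\|\le\|\Lambda\|$, and bounding a minimum by a geometric mean, we get
$$\gamma_i\le3M^2\kappa+M^2\min\Big\{\frac\zeta T,\frac{2n\zeta^2\tau_i}{iT}\Big\}\le3M^2\kappa+\frac{M^2\zeta^{3/2}}T\sqrt{\frac{2n\tau_i}i}.$$
Over the main phase, the numbers $n/i$ sum to at most $(T/2)\log T$. By Cauchy–Schwarz, part (c) and (2),
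$$\sum_s\gamma_s\le M^2u^{13}\big(3+\sqrt{2d}\log T\big)\le\frac{u^{14}}{4HM}=\frac{\sqrt T}{4HM}.\qquad∎$$

### A.4 The proof of Lemma 3

Change variables to $z=\Omega^{-1/2}(y-L)$. The two laws in (a) become $p=\mathcal N(0,I)$ and $p'=\mathcal N(v,C)$, where $\|v\|\le\delta$ and $I\preccurlyeq C\preccurlyeq(1+\delta)I$. For $\|z\|\le\rho$,
$$\Big|\log\frac{p'(z)}{p(z)}\Big|\le\tfrac12\big(d\delta+2\rho\delta+\delta^2+\delta(\rho+\delta)^2\big)\le3\rho^2\delta=\frac1{2H}.\tag{10}$$
Let $\bar p=\mathcal N(0,4I)$. For $\|z\|>\rho$ we have $\|z-v\|^2/(1+\delta)\ge\frac34\|z\|^2$, and hence
$$\max\{p(z),p'(z)\}\le2^de^{-\|z\|^2/4}\,\bar p(z)\le T^{-10}\bar p(z).\tag{11}$$

**(a)** By (10) and (11), $p'\le2p+T^{-10}\bar p$ and $p\le2p'+T^{-10}\bar p$ everywhere. These inequalities also hold in the original coordinates. Let $f(y)=\max_a\langle\varphi(x,a),y\rangle$. For a Gaussian density $q$, the Hessian of the corresponding potential has the quadratic form
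$$\eta\mapsto\lim_{\epsilon\to0}\int q(y)\,\frac{f(y+\epsilon\eta)+f(y-\epsilon\eta)-2f(y)}{\epsilon^2}\,dy.$$
The fraction is nonnegative by convexity, so the inequalities between densities carry over to the Hessians. The Hessian associated with $\bar p$ is at most $I$.

**(b)** By Lemma 2(b), the bounds above apply to the frozen and current laws of each layer. If $\|z\|\le\rho$ in all $h$ layers, (10) shows that the product densities are within a factor $e^{1/2}<2$ of each other. By (11), the complementary event has probability at most $HT^{-10}$ under either law.

**(c)** By Lemma 2(a), the unclipped bonus is at most $\|g\|/\rho$ in absolute value. By (11) and Cauchy–Schwarz,
$$\mathbb E\big[\|g\|\,\mathbb 1\{\|g\|>\rho\}\big]\le\rho T^{-5}.\tag{12}$$
Clipping therefore changes the mean by at most $T^{-5}$. By (1), the unclipped mean is $36\operatorname{tr}\big(\Gamma_i\nabla^2\Psi(x;L+S_{i-1},\Omega)\big)$. Now apply (a), noting that $\operatorname{tr}\Gamma_i\le T^3$. ∎

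### A.5 The proof of Lemma 4

Give each layer its own independent randomness for its coins, its variable $U$, its vectors $\xi_l$, and the perturbations and transitions of its episodes. Up to step $h$, surveys and probes of layer $h$ follow policies fixed before the block. Afterwards they use only the variables of later layers. Compensating episodes produce no data.

By backward induction, the variables of the layers after $h$ thus do not depend on the randomness of layers $1,\dots,h$ during the block. So the conditioning fixes every $w_j$ and leaves the randomness of layer $h$ fresh. The $\phi_j$ are i.i.d. Given all of them, the $G_j$ are independent with means $\langle\phi_j,w_j\rangle$.

Let $\bar w=W_i/i$, $C=\sum_{j\le i}\phi_j\phi_j^\top$ and $\Delta=(I-\Sigma_h^0)^M$. Since $W_i=B_i(iC\bar w+\Lambda W_i)$, we have
$$S_i-W_i=iB_i(N_1+N_2)+B_i\Lambda N_3+e_i,$$
where $e_i=-B_i\Lambda\Delta W_i$ and
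$$N_1=\sum_{j\le i}\phi_j\big(G_j-\langle\phi_j,w_j\rangle\big),\qquad N_2=\sum_{j\le i}\phi_j\langle\phi_j,w_j-\bar w\rangle,\qquad N_3=\widetilde W_i-(I-\Delta)W_i.$$
The bounds $\|\Delta\|\le T^{-6}$, $\|B_i\Lambda\|\le T$ and $\|W_i\|\le T$ give $\|e_i\|\le T^{-4}$. We treat the three noise terms in turn.

*The term $N_1$.* Given the ordered features, it has mean zero and covariance at most $R^2C$. In particular, it is uncorrelated with $N_2$ given the multiset $\{\phi_1,\dots,\phi_i\}$.

*The term $N_2$.* This multiset determines $B_i$ and $C$, and leaves the order of the features uniformly random. For any vector $z$, the variable $\langle z,N_2\rangle$ then has the law of $\sum_ja(\sigma(j),j)$, where $\sigma$ is a uniform permutation and
$$a(k,j)=\langle z,\phi_k\rangle\langle\phi_k,w_j-\bar w\rangle.$$
Its mean is zero because $\sum_ja(k,j)=0$. For $i\ge2$, Hoeffding's variance formula [5] bounds the variance of such a permutation sum by $\frac1{i-1}\sum_{k,j}a(k,j)^2$. Since $\sum_j\langle\phi_k,w_j-\bar w\rangle^2\le iR^2$, this is at most $2R^2z^\top Cz$. For $i=1$ we have $N_2=0$.

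Using $B_iCB_i\preccurlyeq B_i$, we conclude that $iB_i(N_1+N_2)$ has mean zero and second-moment matrix at most $3R^2i^2\,\mathbb E'B_i$.

*The term $N_3$.* Given the ordered features, the probe occurs in round $j$ with probability exactly $\gamma_j$, by Lemma 2(d). In that case $\phi'G'$ has mean $\Sigma_h^0w_j$. The matrix $\widehat\Sigma^+$ is independent of the probe, and $\mathbb E[\widehat\Sigma^+]\Sigma_h^0=I-\Delta$. Hence $N_3$ has conditional mean zero and covariance at most $M^2R^2\sum_{j\le i}\gamma_j^{-1}I$. By (9), $B_i\Lambda N_3$ has second-moment matrix at most $R^2ni\,\mathbb E'B_i$.

Set $Z_i=iB_i(N_1+N_2)+B_i\Lambda N_3$. Its mean is zero, and its second-moment matrix is at most $2(3i^2+ni)R^2\,\mathbb E'B_i\preccurlyeq8R^2ni\,\mathbb E'B_i$. ∎

### A.6 The proof of Lemma 5

Fix $x$ and a block, and omit $x$ from $\Psi$ and $D$. Since $B_i$ decreases with $i$, Lemma 4 gives
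$$\mathbb E'[Z_iZ_i^\top]\preccurlyeq8n\,\mathbb E'\Gamma_i,\qquad\mathbb E'[Z_nZ_n^\top]\preccurlyeq16\,\mathbb E'\Gamma.\tag{13}$$
By Lemma 2, all the parameters used below, and the segments between them, satisfy the conditions of Lemma 3(a). Also, $\|S_i\|,\|W_i\|\le T$ and $\operatorname{tr}\Gamma\le T^3$. The terms $T^{-10}I$ and $e_i$ thus contribute $O(T^{-2})$ to each inequality, and we suppress these errors until (18).

We split the change of the potential into three parts. First, the last identity in (1) gives
$$\Psi(L+S_n,\Omega+\Gamma)\le\Psi(L+S_n,\Omega)+\operatorname{tr}(\Gamma D).\tag{14}$$
Second, expand around $L+W_n$, which is fixed under $\mathbb E'$. The linear term has mean zero, so
$$\mathbb E'\Psi(L+S_n,\Omega)\le\Psi(L+W_n,\Omega)+\mathbb E'[Z_n^\top DZ_n]\le\Psi(L+W_n,\Omega)+16\,\mathbb E'\operatorname{tr}(\Gamma D).\tag{15}$$
Third, let $f_i(y)=\langle\nabla\Psi(y,\Omega),w_i\rangle$. Taylor's theorem and $w_iw_i^\top\preccurlyeq\Gamma_i$ give
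$$\Psi(L+W_i,\Omega)-\Psi(L+W_{i-1},\Omega)\le f_i(L+W_{i-1})+\operatorname{tr}(\Gamma_iD).\tag{16}$$

We next replace $W_{i-1}$ by the estimate that the learner uses. By (1), $f_i$ is the Gaussian average of a function bounded by $R$. Differentiating the density shows that its first and second derivatives in a direction $z$ are at most $R\|\Omega^{-1/2}z\|$ and $2R\|\Omega^{-1/2}z\|^2$ in absolute value. The function $f_i$ is fixed under $\mathbb E'$. With $Z_0=0$, it follows that
$$f_i(L+W_{i-1})\le\mathbb E'f_i(L+S_{i-1})+R\,\mathbb E'\|\Omega^{-1/2}Z_{i-1}\|^2.\tag{17}$$

Sum (16) and (17) over $i$, and add (14) and (15). The terms involving $D$ total $18\,\mathbb E'\operatorname{tr}(\Gamma D)$, which the bonuses cover by Lemma 3(c). Using (13), we obtain
$$\begin{aligned}\mathbb E'\Psi(L+S_n,\Omega+\Gamma)-\Psi(L,\Omega)\le{}&\mathbb E'\sum_{i=1}^n\big(f_i(L+S_{i-1})+\beta_i(x)\big)\\&+8nR\,\mathbb E'\operatorname{tr}(\Omega^{-1}\Gamma)+O(nT^{-2}).\end{aligned}\tag{18}$$

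The vector $\nabla\Psi(L+S_{i-1},\Omega)$ is the mean feature of the current policy at $x$, and is determined before the round. By (6), each summand in (18) therefore has the same unconditional expectation as the corresponding $V_{s,h}(x)$. Summing over blocks and using Lemma 2(c) gives
$$\mathbb E\Psi(L_{\rm end},\Omega_{\rm end})\le\Psi(0,TI)+\mathbb E\sum_sV_{s,h}(x)+16nRd\log T+O(T^{-1}).$$

For every action $a$, Lemma 4 and (6) bound the left-hand side from below:
$$\mathbb E\Psi(L_{\rm end},\Omega_{\rm end})\ge\mathbb E\langle\varphi(x,a),L_{\rm end}\rangle\ge\mathbb E\sum_sQ_{s,h}(x,a)-T^{-3}.$$
For the initial potential, let $A=a(x,g)$. Lemma 1 gives
$$\Psi(0,TI)=\sqrt T\,\mathbb E\big\langle\varphi(x,A),\mathbb E[g|A]\big\rangle\le\sqrt{T\ell}.$$
By (2), the remaining terms total at most $\sqrt T$. Since $\ell\ge1$, the lemma follows. ∎

### A.7 The proof of Lemma 6

Let $\phi$ and $g$ be the feature vector and Gaussian vector at step $h$ of a survey, and let $\psi=\mathbb E[g|X_h,A_h]$. Since $g$ is independent of $X_h$, Lemma 1 applied at each state gives $\mathbb E\|\psi\|^2\le\ell$.

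Fix $1\le k<n$. A sample of $k$ features may miss rare directions, so we first downweight them, as in robust estimation of covariance matrices [6]. Let $\alpha=40\log T$. By Brouwer's theorem on the set $\{F:n\kappa I\preccurlyeq F\preccurlyeq(n\kappa+k)I\}$, there is a matrix $F$ with
$$F=n\kappa I+k\,\mathbb E[\omega(\phi)\phi\phi^\top],\qquad\omega(\phi)=\frac1{1+\alpha\,\phi^\top F^{-1}\phi}.$$
These weights satisfy
$$\omega\,\phi^\top F^{-1}\phi\le\frac1\alpha,\qquad\mathbb E[1-\omega]=\alpha\,\mathbb E[\omega\,\phi^\top F^{-1}\phi]\le\frac{\alpha d}k.\tag{19}$$

We use the following matrix Chernoff inequality [20]. If independent positive semidefinite $d\times d$ matrices have norms at most $1/\alpha$ and their means sum to $I$, then their sum is at least $I/2$ with probability at least $1-de^{-\alpha/8}$.

Apply it to the matrices $\omega(\phi_j)F^{-1/2}\phi_j\phi_j^\top F^{-1/2}$ for $j\le k$, together with $\lceil\alpha\rceil$ equal deterministic pieces of $n\kappa F^{-1}$. With probability at least $1-T^{-4}$,
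$$B_k^{-1}\succcurlyeq n\kappa I+\sum_{j\le k}\omega(\phi_j)\phi_j\phi_j^\top\succcurlyeq F/2.\tag{20}$$

Write $J=J_1+J_2$, where $J_1=\mathbb E[\omega\phi\psi^\top]$ and $J_2=\mathbb E[(1-\omega)\phi g^\top]$. The vector $\omega F^{-1/2}\phi$ has second-moment matrix at most $I/k$. Applying Cauchy–Schwarz to each column of $F^{-1/2}J_1$ gives
$$\|F^{-1/2}J_1\|_F^2\le\mathbb E\|\psi\|^2/k\le\ell/k.$$
By (19) and (12),
$$\|J_2\|_F\le\mathbb E[(1-\omega)\|g\|]\le2\rho\alpha d/k.$$
On the event (20), we therefore have
$$\|B_k^{1/2}J\|_F^2\le\frac{4\ell}k+\frac{16(\rho\alpha d)^2}{k^2n\kappa}.$$

Outside this event, and also for $k=0$, we use $\|B_k^{1/2}J\|_F^2\le d/(n\kappa)$. Taking $k=i-1$ gives, for every $1\le i\le n$,
$$\mathbb E'\|\Gamma_i^{1/2}J\|_F^2\le R^2\Big(8\ell+\frac{c\,(\rho\alpha d)^2}{i\,n\kappa}\Big).$$
The second terms in the parentheses sum to $O\big(d^3\log^4T/(n\kappa)\big)$. This is at most $n$ by (2), since $n^2\kappa\ge u$. The total is at most $R^2(8n\ell+n)\le9R^2n\ell$. ∎
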